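# A Dimension-Free Likelihood Radius for Robust Remanufacturing Planning from Run-to-Failure Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an ambiguity set must be for a data-driven remanufacturing policy to earn its predicted value. The unit deteriorates as an irreversible Markov chain, and the data are $N$ independent run-to-failure records. The ambiguity set contains every initial law and transition matrix whose log-likelihood is within $\delta$ of the maximum. We prove that the worst-case value over this set exceeds the true value with probability at most $\min\{N,\,e(1+\delta\log N)\}e^{-\delta}$, for every $N$ and any number of states. Rewards must be nonnegative and, when self-transitions are discounted, must satisfy a condition that holds if they decrease with wear. The radius $\log(N/\alpha)$ therefore gives reliability $1-\alpha$, and no radius below $\log(1/\alpha)$ does so for all models. The gap between the robust and nominal values also has a bound free of the number of states. The proof uses real stable polynomials and the van der Waerden permanent inequality. With independent records for each of finitely many distinct lives, we obtain a control-limit policy with a finite-sample guarantee.

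## 1 Introduction

The timing of remanufacturing depends on transition probabilities that are often estimated from a few units. Zhu et al. (2021) protect the decision against estimation error with a robust Markov decision process (MDP). They judge the solution by its *reliability*, the probability that the policy earns at least its in-sample robust value. They measure reliability by experiment, with as few as five training units, and tune the ambiguity set by resampling. This leaves open which radius guarantees a prescribed reliability.

The usual answer is to make the set large enough to contain the true transition matrix. With $S+1$ conditions, a joint likelihood region then needs a radius of order $S^2$. The decision maker, however, needs to protect only one number. Classical asymptotics suggest that one degree of freedom should suffice, but they assume that every relevant state is visited many times.

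We show that for irreversible deterioration observed to failure, a radius free of $S$ is valid at every sample size. The counts are used as observed, without smoothing, and most states may be visited once or never. The paper makes three contributions.

- For nonnegative rewards satisfying Assumption 3, we construct a real-rooted polynomial from the transition counts. It is unbiased for a power of the value, and it dominates the corresponding profile likelihood ratio (Theorem 1).
- Under the same assumption, we bound both the failure probability and the conservatism of the robust value, independently of $S$ (Theorem 2). We show that the radius is nearly minimal and that the assumption cannot be dropped (Proposition 3).
- For rewards that decrease with wear and independent samples for $K+1$ distinct lives, we extend the guarantee to the optimized policy. The radius increases only by $\log(K+1)$ (Theorem 3).

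Section 2 reviews related work, and Section 3 states the model. Section 4 gives the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature Review

### 2.1 Remanufacturing Planning

Control-limit rules for Markovian deterioration go back to Derman (1963). Kim (2016) studies ambiguity in a partially observed failing system. Zhu et al. (2021) introduce the model used here and prove control-limit results for rectangular Kullback–Leibler (KL) and interval sets. Their confidence statements rest on chi-square and bootstrap approximations. The control-limit structure that we need comes from the monotone case of optimal stopping (Chow and Robbins, 1961). Our contribution is the statistical guarantee.

### 2.2 Sequential Decision-Making with Parameter Uncertainty

Iyengar (2005), Nilim and El Ghaoui (2005) and Wiesemann et al. (2013) derive ambiguity sets from confidence regions for the transition matrix. Lam (2019) and Duchi et al. (2021) show that smaller sets suffice asymptotically in static problems. Petrik and Russel (2019) make a related Bayesian argument for MDPs.

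Van Parys et al. (2021) and Sutter et al. (2024) prove that likelihood-type sets are the least conservative in a large-deviation sense. Li et al. (2021, 2025) develop this approach for one trajectory of an ergodic chain. The finite-sample bound of Li et al. (2025, Corollary 2.3) contains a factor $(T+1)^{d^2}$ for $T$ transitions and $d$ states. For our sampling scheme, no factor depending on the number of states is needed.

The closest result concerns independent nonnegative observations. Ming et al. (2026) prove that the nonparametric log-likelihood ratio for their mean exceeds $\delta$ with probability at most $e^{-\delta}$. We borrow their passage from a product of bets to elementary symmetric means. Their setting corresponds to a chain with one random transition, and there their bound is sharper than ours. It does not cover the Markov likelihood, because the fitted chain recombines pieces of different records.

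Our main tool is the permanent inequality of Egorychev (1981) and Falikman (1981), in the form given by Gurvits (2008). Alternating such inequalities with operations that preserve stability is the method of Gurvits (2008) and Anari and Oveis Gharan (2017). For independent additive stages, our polynomial is the finite free convolution of Marcus et al. (2022).

## 3 Robust Remanufacturing Planning Problem

A unit has a condition $s\in\{0,\dots,S\}$, where $S$ is failure. It is in *life* $k$ if it has been remanufactured $k$ times. In each period the decision maker may:

- operate the unit and earn $r(s,k)$;
- remanufacture it at cost $c_r$, so that life $k+1$ begins in the next period; or
- scrap it and receive $c_s$.

The discount factor is $\beta\in(0,1)$.

We write the initial law of a life as the row of an extra state $-1$. Let $\mathcal L\subseteq\{0,\dots,S-1\}$ be a known set of conditions at which self-transitions are allowed. It may contain all of them. Let $\mathcal Q$ be the set of matrices $Q=[q(s'|s)]$, $-1\le s<S$, such that $q(\cdot|s)$ is a distribution on $\{s,\dots,S\}$, $q(s|s)<1$, and $q(s|s)=0$ for $s\notin\mathcal L$. State $S$ is absorbing. Life $k$ is governed by an unknown $P_k\in\mathcal Q$.

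**Assumption 1.** The reward $r(s,k)$ is non-increasing in $s$, and $r(S,k)\le(1-\beta)c_s$. For a known $K\ge0$, neither $r(\cdot,k)$ nor $P_k$ depends on $k$ when $k\ge K$.

**Assumption 2.** For each $k\le K$ we observe $N_k\ge1$ independent records of $P_k$, each running from state $-1$ to state $S$. The $K+1$ samples are independent.

No stochastic ordering of the rows is assumed. An as-good-as-new start is allowed, but the initial law is treated as unknown. In particular, the adversary may assign probability to a unit that is dead on arrival, and the proof uses this.

### 3.1 Construction of Ambiguity Sets

Fix a life and drop its index. Let $n(s'|s)$ count the transitions in its $N$ records. Let $\hat P$ be the maximum likelihood estimate, with unvisited states sent directly to $S$. Define

$$
\ell(Q)=\sum_{n(s'|s)>0}n(s'|s)\log\frac{\hat p(s'|s)}{q(s'|s)},\qquad
\mathcal U(\delta)=\{Q\in\mathcal Q:\ \ell(Q)\le\delta\}.
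$$

All rows share one budget, so the set is not rectangular. The KL divergence is taken in the direction opposite to that of Zhu et al. (2021), so unobserved transitions may receive positive probability.

Let $J(\pi,\mathbf Q)$ be the expected discounted profit of a policy $\pi$ under $\mathbf Q=(Q_0,\dots,Q_K)$, from the start of life $0$. The robust problem is

$$
\max_\pi\ \min_{Q_k\in\mathcal U_k(\delta_k),\ k\le K}J(\pi,\mathbf Q).\tag{1}
$$

## 4 Reliability of the Optimal Robust Policy

### 4.1 A Single Life

We first consider a general return. Give each state $0\le s<S$ a known reward $\rho(s)\ge0$ and a known factor $w(s)\ge0$. A record $X_0,X_1,\dots$ earns

$$
G=\sum_{t:\,X_t<S}\rho(X_t)\prod_{u<t}w(X_u).
$$

Write $V(Q)$ and $\sigma^2(Q)$ for the mean and variance of $G$ under $Q$. With $\rho(-1)=0$ and $w(-1)=1$, we have $V(Q)=v_Q(-1)$, where

$$
v_Q(S)=0,\qquad v_Q(s)=\rho(s)+w(s)\sum_{s'}q(s'|s)v_Q(s').
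$$

**Assumption 3.** For every $s\in\mathcal L$, we have $0<w(s)\le1$, and $(1-w(s))v_Q(s')\le\rho(s)$ for all $s'>s$ and $Q\in\mathcal Q$.

The assumption says that an extra period in the current condition never lowers the value. It holds in each of the following cases:

- there are no self-transitions, and $\rho$ and $w$ are arbitrary nonnegative functions;
- $w\equiv1$;
- $w\equiv\beta$ and $\rho$ is non-increasing.

**Theorem 1.** *Let the data be $N$ independent run-to-failure records, and let Assumption 3 hold. There are numbers $\xi_1,\dots,\xi_N\ge0$, depending on the data only through the counts, such that for every $c\ge0$:*

*(a) $\displaystyle \mathbb E_P\prod_{i=1}^N(c+\xi_i)=(c+V(P))^N$ for every $P\in\mathcal Q$;*

*(b) $\displaystyle \prod_{i=1}^N(c+\xi_i)\ \ge\ \inf_{Q\in\mathcal Q:\ \ell(Q)<\infty}(c+V(Q))^Ne^{\ell(Q)}$ for every dataset.*

*Proof.* See Appendix A.1.

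The $\xi_i$ stand in for the $N$ observed returns. The returns themselves satisfy (a), but they can violate (b) when records meet in a common state. Having both properties gives our main result, which concerns the robust value

$$V_\delta=\min_{Q\in\mathcal U(\delta)}V(Q).$$

**Theorem 2.** *In the setting of Theorem 1, the following hold for all $N,S\ge1$, $P\in\mathcal Q$ and $\delta>0$.*

*(a) $\displaystyle\ \Pr{}_P\{V_\delta>V(P)\}\le\min\{N,\ e(1+\delta\log N)\}\,e^{-\delta}.$*

*(b) For every dataset,*
$$0\le V(\hat P)-V_\delta\le\sigma(\hat P)\sqrt{2\delta/N}+V(\hat P)\,\delta/N .$$

*(c) If $\mathcal L=\emptyset$, then*
$$0\le V(P)-\mathbb E_PV_\delta\le\sigma(P)\sqrt{2\delta/N}+V(P)\,\delta/N .$$

*Proof.* See Appendix A.2.

Thus $\delta=\log(N/\alpha)$ gives reliability $1-\alpha$. For fixed $\alpha$ and large $N$, the second bound in (a) permits a radius of order $\log\log N$. The theorem does not say that $\mathcal U(\delta)$ contains $P$, which may be very unlikely.

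### 4.2 Remanufacturing Planning with Likelihood-Based Ambiguity Sets

For $x\in\mathbb R$ and $R\ge c_s$, define

$$
R(x)=\max\{c_s,\,-c_r+\beta x\},\qquad
F_k(R,Q)=\mathbb E_Q\sum_{t\ge0}\beta^t\max\{r(X_t,k),(1-\beta)R\}.
$$

Under Assumption 1,

$$
F_k(R,Q)=R+V(Q)\quad\text{for}\quad \rho(s)=\big(r(s,k)-(1-\beta)R\big)^+,\ \ w\equiv\beta,\tag{2}
$$

and these rewards satisfy Assumption 3. Consider the recursion

$$
W_k=\min_{Q\in\mathcal U_k(\delta_k)}F_k(R(W_{k+1}),Q)\quad(k\le K),\qquad W_{K+1}=W_K.\tag{3}
$$

The right side is non-decreasing and $\beta$-Lipschitz in $W_{k+1}$, so (3) has a unique solution. Put $R_k=R(W_{k+1})$ for $k\le K$, and $R_k=R_K$ afterwards.

Let $\hat\pi$ be the control-limit policy that operates in life $k$ while $r(s,k)>(1-\beta)R_k$. It then remanufactures if $R_k>c_s$ and scraps otherwise.

**Proposition 1.** *Under Assumption 1, $\hat\pi$ solves (1), and the optimal value is $W_0$.*

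*Proof.* See Appendix A.3.

The same data determine both $\hat\pi$ and $W_0$. Nevertheless, no union bound over control limits is needed.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $0<\alpha<1$, and set $\delta_k=\log((K+1)N_k/\alpha)$. Then, for any number of conditions,*

$$\Pr\{J(\hat\pi,\mathbf P)\ge W_0\}\ge1-\alpha .$$

*If $\hat W_0$ is the optimal value under the estimated matrices and $B=\max_k\big(r(0,k)/(1-\beta)-c_s\big)^+$, then*

$$0\le\hat W_0-W_0\le\frac{B}{1-\beta}\max_{k\le K}\sqrt{\frac{\delta_k}{2N_k}} .$$

*Proof.* See Appendix A.4.

#### 4.2.1 Solution Methodology

Recursion (3) is solved by fixed-point iteration for life $K$, followed by $K$ backward steps. Each step evaluates $V_\delta$ for rewards of the form (2).

Let $\mathcal C$ be the set of visited conditions with $\rho(s)>0$. If it is empty, then $V_\delta=0$. Otherwise, introduce variables $x_s>0$ for $s\in\mathcal C$, and $q(s'|s)>0$ for the observed transitions out of $\mathcal C\cup\{-1\}$. The sums and the product below run over these transitions only.

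**Proposition 2.** *For the rewards (2), $V_\delta$ is the optimal value of*

$$
\begin{aligned}
\min\ \ &\sum_{s\in\mathcal C}q(s|-1)x_s\\
\text{s.t.}\ \ &\rho(s)+\beta\sum_{s'\in\mathcal C}q(s'|s)x_{s'}\le x_s, && s\in\mathcal C,\\
&\sum_{s'}q(s'|s)\le1, && s\in\mathcal C\cup\{-1\},\\
&\prod_{s,s'}\big(\hat p(s'|s)/q(s'|s)\big)^{n(s'|s)}\le e^{\delta}.
\end{aligned}
$$

*Proof.* See Appendix A.5.

This is a geometric program, so it is convex in the logarithms of the variables. The underlying log-convexity is classical (Kingman, 1961). Cubuktepe et al. (2017) use the same relaxation of row sums for parametric MDPs.

### 4.3 Sensitivity Analysis

We now examine how far the radius and the assumptions can be relaxed.

**Proposition 3.**

*(a) For every $N$ and $\delta>0$, the supremum of $\Pr_P\{V_\delta>V(P)\}$ over models satisfying Assumption 3 is at least $e^{-\delta}$, even for $S=1$.*

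*(b) Let $Y$ be any function of the counts with $\Pr_Q\{Y>V(Q)\}\le\alpha$ for all $Q\in\mathcal Q$. On a dataset with $M=\sum_{s,s'}n(s'|s)$ transitions, $Y\le V_\delta$ whenever*
$$0\le\delta<\log(1/\alpha)-(S+1)(S+2)\log(M+1).$$

*(c) There are models indexed by $N$, with $w\equiv1/2$ and $\rho(s)\in\{0,1\}$, that violate Assumption 3 and satisfy $\Pr_P\{V_{N/200}>V(P)\}\to1$.*

*Proof.* See Appendix A.6.

By (a), the smallest universally valid radius lies between $\log(1/\alpha)$ and $\log(N/\alpha)$. Part (b) adapts the optimality argument of Van Parys et al. (2021). For fixed $S$, $\alpha=e^{-\kappa N}$ and $\log M=o(N)$, its radius and ours are both $\kappa N+o(N)$. By (c), the radius may have to grow linearly in $N$ if rewards can increase with wear.

## 5 Illustrative Examples

### 5.1 Size of the Ambiguity Set

Take seven conditions and five records, as in an experiment of Zhu et al. (2021). Let $\alpha=0.05$ and allow all self-transitions. The model has $S(S+3)/2=27$ free parameters. The usual joint confidence region has radius $\chi^2_{27,0.95}/2\approx20.1$, and it is justified only asymptotically. Theorem 2 guarantees the value with radius $\log100\approx4.6$. For $S=50$, the chi-square radius exceeds $660$, while ours is unchanged.

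### 5.2 Records Collected under Another Policy

Consider a finite MDP with horizon $H$ and known nonnegative rewards. Suppose that the records come from a known Markov policy $b$, and that a fixed Markov policy $\pi$ uses only actions that $b$ can take.

Treat the time-state pairs $(t,s)$ and the triples $(t,s,a)$ as the states of a chain without self-transitions. Give a pair $w=1$ and $\rho=0$. Give a triple $w=\pi_t(a|s)/b_t(a|s)$ and $\rho=w\,r_t(s,a)$. Then $V(P)$ is the value of $\pi$, and $V(\hat P)$ is a marginalized importance sampling estimate of the kind studied by Xie et al. (2019). Theorem 2 gives a lower confidence bound whose radius does not depend on the states, actions, horizon or weights.

This bound can be far stronger than one based on the returns alone. Take one state per period and two equally likely actions. Let $\pi$ always choose the first action, and pay reward $1$ in the last period. The value is $1$, but $G=0$ with probability $1-2^{-H}$.

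Let $N=H^2\to\infty$ and $\delta=\log(N/\alpha)$, with $\alpha$ fixed. With probability tending to one, all returns are zero. Any deterministic lower bound that uses only the returns, and is valid for all nonnegative distributions, is then at most zero.

In contrast, $V_\delta\to1$ in probability. Indeed, $V(\hat P)$ has mean $1$ and variance $(1+1/N)^H-1\to0$. With probability tending to one, each of the $2H$ transitions on the rewarded path is observed at least $N/3$ times. Write $q/\hat p=e^{u_i}$ on these transitions. The constraint $\ell(Q)\le\delta$ then gives $\sum_i(e^{u_i}-1-u_i)\le3\delta/N$. By Jensen's inequality, $|\sum_iu_i|=O(\sqrt{H\delta/N})\to0$. The claim follows from $V(Q)\ge V(\hat P)\exp(\sum_iu_i)$ and $V_\delta\le V(\hat P)$.

## 6 Conclusion and Future Work

For irreversible deterioration, run-to-failure records and rewards that decrease with wear, the joint likelihood set gives a finite-sample performance guarantee with a radius independent of the number of conditions. The resulting policy is of control-limit type and is computed by convex optimization.

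Three questions remain. We do not know whether the factor multiplying $e^{-\delta}$ in Theorem 2(a) can be removed, as it can for independent observations. Our proof does not cover chains that can return to a better condition. It also does not cover records censored by an unknown mechanism.

## Appendix

### A.1 Proof of Theorem 1

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. In one variable, this means that it is real-rooted.

Suppose that $\varphi$ has degree at most $m$ in $x$. Its *polarization* $\operatorname{Pol}\varphi(u_1,\dots,u_m)$ is the unique symmetric polynomial that is affine in each $u_j$ and equals $\varphi(x)$ when all $u_j=x$. It is obtained by replacing $x^i$ with $e_i(u)/\binom mi$, where $e_i$ is the elementary symmetric polynomial. Other variables are left unchanged.

We use three known facts. The first two are in Wagner (2011), and the third is in Gurvits (2008).

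- **(F1)** Unless the result is zero, stability is preserved by identifying variables, by substitutions $x\mapsto a+bx$ with $a\in\mathbb R$ and $b\ge0$, and by limits of bounded degree.
- **(F2)** Polarization preserves stability (Grace–Walsh–Szegő).
- **(F3)** Every nonnegative $m\times m$ matrix $A$ satisfies
$$\operatorname{per}A\ge\frac{m!}{m^m}\inf_{z>0}\frac{\prod_i(Az)_i}{\prod_jz_j}.$$

Let $\varphi$ be univariate and real-rooted, with degree at most $m$, nonnegative coefficients and $\varphi(0)>0$. Then $\varphi(x)=\prod_{i=1}^m(a_i+b_ix)$ with $a_i>0$ and $b_i\ge0$. For $u\ge0$, (F3) gives

$$
\operatorname{Pol}\varphi(u)=\frac{\operatorname{per}[a_i+b_iu_j]}{m!}\ \ge\ \inf_{z>0,\ \sum z_j=1}\frac{\varphi(\sum_jz_ju_j)}{\prod_j(mz_j)}.\tag{A.1}
$$

Two lemmas handle self-transitions. Let $f(x)=\rho+wx$, and let $f^t$ be its $t$-fold iterate. Define

$$
L_T\varphi(x)=\mathbb E\operatorname{Pol}\varphi\big(f^{t_1}(x),\dots,f^{t_m}(x)\big),
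$$

where $(t_1,\dots,t_m)$ is uniform on the nonnegative integer vectors with sum $T$. This is the law of the color counts in $T$ draws from a Pólya urn that starts with one ball of each of $m$ colors. The draws are exchangeable. The operator $L_0$ is the identity.

**Lemma A.1.** *If $\rho\ge0$ and $0<w\le1$, then $L_T$ maps stable polynomials of degree at most $m$ in $x$ to stable polynomials or zero.*

*Proof.* By (F1) it suffices to treat $w<1$. Put $x^*=\rho/(1-w)$. Since $f^t(x)-x^*=w^t(x-x^*)$,

$$L_T(x-x^*)^i=\gamma_i(x-x^*)^i,\qquad \gamma_i=\mathbb E\,w^{t_1+\dots+t_i}.$$

Any $j$ specified draws all have colors in $\{i+1,\dots,m\}$ with probability $(m-i)_j/(m)_j$, where $(a)_j$ is the rising factorial. Therefore

$$
\gamma_i=w^T\,\mathbb E\,w^{-(t_{i+1}+\dots+t_m)}
=w^T\sum_{j=0}^T\binom Tj\frac{(m-i)_j}{(m)_j}\Big(\frac1w-1\Big)^j
=w^T\,\mathsf M_T(i-m).
$$

Here $\mathsf M_T(y)={}_2F_1(-T,-y;m;1-1/w)$ is the Meixner polynomial of degree $T$. These polynomials are orthogonal for the weights $(m)_yw^y/y!$ on $y=0,1,\dots$ (Koekoek et al., 2010, Section 9.10). Their zeros are therefore real and positive. As $\gamma_0=1$, we get

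$$\gamma_i=\prod_{j=1}^T(1-i/\kappa_j)\qquad\text{with all }\kappa_j>m.$$

For $\kappa>m$, the operator that multiplies $(x-x^*)^i$ by $1-i/\kappa$ is

$$\varphi\mapsto\operatorname{Pol}\varphi\big(x,\dots,x,\ x^*+(1-m/\kappa)(x-x^*)\big).$$

It preserves stability by (F1) and (F2). The operator $L_T$ is a product of $T$ such operators. ∎

For $0\le p<1$, put $f_p(u)=(1-p)\sum_{t\ge0}p^tf^t(u)$.

**Lemma A.2.** *Let $\varphi$ be as in (A.1). Let $\rho\ge0$, $0<w\le1$, $u\ge0$ and $f(u)\ge u$. For $T\ge1$ and $\hat p=T/(T+m)$, there is $p\in(0,1)$ such that*

$$
L_T\varphi(u)\ \ge\ \varphi(f_p(u))\Big(\frac{\hat p}{p}\Big)^T\Big(\frac{1-\hat p}{1-p}\Big)^m.\tag{A.2}
$$

*Proof.* Call a positive sequence *regular* if its successive ratios are at least one and non-increasing. We first show that $h(T)=L_T\varphi(u)$, $T\ge0$, is regular.

Suppose that $w<1$. Then $x^*\ge u$ and $f^t(u)=w^tu+(1-w^t)x^*$. Let $\psi(i)$ be the value of $\operatorname{Pol}\varphi$ when $i$ arguments equal $x^*$ and the others equal $u$. The permanent formula gives

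$$\psi(i)=\varphi(u)\,e_i(\zeta)\Big/\binom mi,\qquad \zeta_j=\frac{a_j+b_jx^*}{a_j+b_ju}\ge1.$$

So $\psi$ is non-decreasing, and it is regular by Newton's inequalities.

Mark each draw of the urn independently with probability $1-w$. Given the draws, color $j$ receives a mark with probability $1-w^{t_j}$, independently across colors. Since the polarization is affine in each argument and the draws are exchangeable,

$$h(T)=\mathbb E\,h_0(B_T),\qquad h_0(j)=\mathbb E\,\psi(D_j).$$

Here $B_T$ is binomial with parameters $T$ and $1-w$, and $D_j$ is the number of distinct colors in $j$ draws.

Draw $j+1$ has a new color with conditional probability $(m-D_j)/(m+j)$. Hence

$$
\frac{h_0(j+1)}{h_0(j)}=1+\frac1{m+j}\,\frac{\mathbb E[\psi(D_j)g(D_j)]}{\mathbb E\,\psi(D_j)},
\qquad g(i)=(m-i)\Big(\frac{\psi(i+1)}{\psi(i)}-1\Big),
$$

with $g(m)=0$. The function $g$ is nonnegative and non-increasing.

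We have $D_0=0$, and for $j\ge1$ the probability of $D_j=i$ is proportional to $\binom mi\binom{j-1}{i-1}$. Thus $D_j$ increases with $j$ in the likelihood ratio order. This order survives reweighting by $\psi$ and implies the usual stochastic order. The weighted mean of $g(D_j)$ is therefore non-increasing in $j$, so $h_0$ is regular.

Similarly,

$$
\frac{h(T+1)}{h(T)}=\frac{\mathbb E[h_0(B_T)g_0(B_T)]}{\mathbb E\,h_0(B_T)},
\qquad g_0(j)=w+(1-w)\frac{h_0(j+1)}{h_0(j)}.
$$

The function $g_0\ge1$ is non-increasing, and $B_T$ increases in the likelihood ratio order. So $h$ is regular.

If $w=1$ and $\rho>0$, regularity follows by letting $w\uparrow1$, since $f(u)\ge u$ for $w$ near one. If $w=1$ and $\rho=0$, then $h$ is constant.

Now put $\eta=h(T+1)/h(T)\ge1$ and $p=\hat p/\eta$. Regularity gives $h(j)\le h(T)\eta^{j-T}$ for all $j\ge0$. Take independent geometric variables with $\Pr\{t_i=t\}=(1-p)p^t$. Given their sum, they are uniformly distributed. Hence

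$$
\varphi(f_p(u))=\sum_{j\ge0}\binom{j+m-1}{j}p^j(1-p)^mh(j)\le h(T)\,\eta^{-T}\Big(\frac{1-p}{1-\eta p}\Big)^m,
$$

which is (A.2). ∎

**Construction of the polynomial.** Start with $\Phi_{-1}=(c+x_{-1})^N$, and process the states $s=-1,\dots,S-1$ in order. At state $s$, let $m$ be the number of records that visit it, and let $y_1,\dots,y_m>s$ be the states to which they exit. Put $T=n(s|s)$ and $f(x)=\rho(s)+w(s)x$.

If $m=0$, set $\Phi_{s+1}=\Phi_s$. Otherwise, applying the operators to the variable $x_s$, set

$$
\begin{aligned}
\Phi_{s+1}&=(\operatorname{Pol}L_T\Phi_s)\big(f(x_{y_1}),\dots,f(x_{y_m})\big)\\
&=\mathbb E\,(\operatorname{Pol}\Phi_s)\big(f^{t_1+1}(x_{y_1}),\dots,f^{t_m+1}(x_{y_m})\big),
\end{aligned}\tag{A.3}
$$

where $t$ is uniform with sum $T$. The two expressions agree by the uniqueness of polarization.

This step removes $x_s$ and raises the degree in $x_y$ by at most $n(y|s)$. When a state $y\ge0$ is reached, the degree in $x_y$ is therefore at most the number of records that enter $y$. Every record that enters also leaves, so the polarization in (A.3) is defined.

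Each $\Phi_s$ has nonnegative coefficients and equals $c^N$ plus terms of lower degree in $c$. In particular, it is not zero. It is stable by (F1), (F2) and Lemma A.1; the lemma is needed only when $T>0$, in which case $s\in\mathcal L$. Setting $x_S=0$ in $\Phi_S$ gives a monic real-rooted polynomial with nonnegative coefficients,

$$\Phi(c)=\prod_{i=1}^N(c+\xi_i),\qquad \xi_i\ge0 .$$

We also need the following identity. If $q(s|s)=p$ and $\bar u=\sum_{y>s}q(y|s)f(v_Q(y))/(1-p)$, then

$$v_Q(s)=f_p(\bar u).\tag{A.4}$$

Indeed, both sides solve $x=pf(x)+(1-p)\bar u$, which has a unique solution because $p\,w(s)<1$.

**Part (a).** Let $\mathcal F_s$ be generated by the records up to their first entry into $\{s,\dots,S\}$. It determines $\Phi_s$ and $m$.

Given $\mathcal F_s$, the $m$ records at $s$ have independent, identically distributed pairs $(t_j,y_j)$. Here $t_j$ is the number of self-transitions, which is geometric and independent of $y_j$. By (A.4), the variables $U_j=f^{t_j+1}(v_P(y_j))$ have mean $v_P(s)$.

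Evaluate every other variable $x_y$ at $v_P(y)$. As the polarization is affine in each argument,

$$\mathbb E[\operatorname{Pol}\Phi_s(U_1,\dots,U_m)\mid\mathcal F_s]=\Phi_s(c,v_P).$$

Given also $T$ and the $y_j$, the vector $t$ is uniform with sum $T$. So (A.3) yields

$$\mathbb E[\Phi_{s+1}(c,v_P)\mid\mathcal F_s]=\Phi_s(c,v_P).$$

Iterating gives $\mathbb E\,\Phi(c)=(c+V(P))^N$.

**Part (b).** Fix $c>0$ and $\varepsilon>0$. Let $\ell_s$ be the contribution of row $s$ to $\ell$. We choose the rows of $Q$ in the order $s=S-1,\dots,-1$ so that

$$
(1+\varepsilon)\,\Phi_{s+1}(c,v_Q)\ge e^{\ell_s(Q)}\,\Phi_s(c,v_Q).\tag{A.5}
$$

The rows already chosen determine $v_Q(y)$ for $y>s$. If $m=0$, any admissible row will do.

Otherwise, let $\varphi$ be $\Phi_s$ as a function of $x_s$, with $c$ and these values substituted. Both $\varphi$ and $L_T\varphi$ are real-rooted, have nonnegative coefficients, and are at least $c^N$ at zero. Put $u_j=f(v_Q(y_j))$. By (A.1) and (A.3), some positive probability vector $z$ satisfies

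$$
(1+\varepsilon)\,\Phi_{s+1}(c,v_Q)\ge\frac{L_T\varphi(\bar u)}{\prod_j(mz_j)},\qquad \bar u=\sum_jz_ju_j .
$$

If $T\ge1$, Assumption 3 gives $f(v_Q(y_j))\ge v_Q(y_j)$. As $f$ is increasing and affine, $f(\bar u)\ge\bar u$, and Lemma A.2 supplies $p$. If $T=0$, take $p=\hat p=0$. Then (A.2) holds with the factor $(\hat p/p)^T$ omitted.

Define

$$q(s|s)=p,\qquad q(y|s)=(1-p)\sum_{j:\,y_j=y}z_j\quad(y>s).$$

By (A.4), $\varphi(f_p(\bar u))=\Phi_s(c,v_Q)$. Also $\hat p(y|s)=(1-\hat p)n(y|s)/m$. The inequality of arithmetic and geometric means, applied within each group of equal $y_j$, gives

$$
\Big(\frac{1-\hat p}{1-p}\Big)^m\frac1{\prod_j(mz_j)}\ \ge\prod_{y>s:\ n(y|s)>0}\Big(\frac{\hat p(y|s)}{q(y|s)}\Big)^{n(y|s)} .
$$

Together with (A.2), this proves (A.5).

Multiplying over the rows gives $(1+\varepsilon)^{S+1}\Phi(c)\ge e^{\ell(Q)}(c+V(Q))^N$, with $\ell(Q)<\infty$. Take the infimum over $Q$ and let $\varepsilon\downarrow0$. The case $c=0$ follows because $\Phi$ is continuous and the infimum is non-decreasing in $c$. ∎

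### A.2 Proof of Theorem 2

Expanding $G$ over paths expresses $V(Q)$ as a power series with nonnegative coefficients in the entries $q(s'|s)$, $s'<S$. Sending unvisited states directly to $S$ therefore does not increase $V$, and it does not change $\ell$. The members of $\mathcal U(\delta)$ with this property form a compact subset of $\mathcal Q$, because the probability of every observed exit is bounded away from zero. So the minimum defining $V_\delta$ is attained.

**Lemma A.3.** *The function $\Lambda(y)=\inf\{\ell(Q):V(Q)\le e^y\}$ is finite, convex, non-increasing and $N$-Lipschitz on $\mathbb R$. It is zero for large $y$.*

*Proof.* Monotonicity is clear, and $\ell(\hat P)=0$ gives the last claim.

For $a>0$, multiply $q(s'|-1)$ by $e^{-a}$ for all $s'<S$, and move the remaining mass to $S$. This multiplies $V$ by $e^{-a}$ and raises $\ell$ by at most $Na$. Finiteness and the Lipschitz bound follow.

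Given $Q^0,Q^1$ and $0<\theta<1$, put $q=(q^0)^{1-\theta}(q^1)^\theta$ on transitions to states below $S$, and assign the rest of each row to $S$. That remainder is at least the corresponding geometric mean. Hence $\ell(Q)\le(1-\theta)\ell(Q^0)+\theta\ell(Q^1)$. Hölder's inequality applied to the power series gives $V(Q)\le V(Q^0)^{1-\theta}V(Q^1)^\theta$. This proves convexity. ∎

**Part (a).** Put $v=V(P)$. Suppose first that $v=0$. Almost surely, every path possible under $\hat P$ is possible under $P$. So $V_\delta\le V(\hat P)=0$.

Now let $v>0$, and suppose that $V_\delta>v$. Then $\Lambda(\log v)\ge\delta$. By Lemma A.3, $\Lambda$ has a subgradient $-N\lambda$ at $\log v$ with $0<\lambda\le1$. Whenever $V(Q)\le e^y$,

$$\ell(Q)\ge\Lambda(y)\ge\delta-N\lambda(y-\log v).$$

Thus every $Q$ with $\ell(Q)<\infty$ has $V(Q)>0$ and satisfies

$$
e^\delta\le e^{\ell(Q)}\big(V(Q)/v\big)^{N\lambda}\le e^{\ell(Q)}\big(1-\lambda+\lambda V(Q)/v\big)^N .
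$$

Theorem 1(b) with $c=(1-\lambda)v/\lambda$ now gives

$$
e^\delta\le\prod_{i=1}^N\Big(1-\lambda+\frac{\lambda\xi_i}{v}\Big)=\sum_{j=0}^N\binom Nj\lambda^j(1-\lambda)^{N-j}A_j,
\qquad A_j=\frac{e_j(\xi/v)}{\binom Nj}.
$$

Since $A_0=1$, some $j\in\{1,\dots,N\}$ has $A_j\ge e^\delta$. Comparing coefficients in Theorem 1(a) gives $\mathbb EA_j=1$. Markov's inequality and a union bound yield $Ne^{-\delta}$.

The second bound is trivial for $\delta\le1$. For $\delta>1$ we use a standard geometric grid with ratio $b=\delta/(\delta-1)$. Choose an integer $i$ with $b^i\le j<b^{i+1}$, and put $j'=\lceil b^i\rceil\le j$. Maclaurin's inequality gives

$$A_{j'}\ge A_j^{\,j'/j}\ge e^{\delta/b}=e^{\delta-1}.$$

As $\log b\ge1/\delta$, there are at most $1+\delta\log N$ possible values of $i$. A union bound completes the proof.

**Part (b).** By induction on $s$, the probability that a path of $\hat P$ visits $s$ equals the fraction of records that visit $s$. The expected number of its transitions from $s$ to $s'$ is therefore $n(s'|s)/N$. For the laws of whole paths, this gives

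$$\mathrm{KL}(\hat P\,\|\,Q)=\ell(Q)/N.\tag{A.6}$$

Put $\mu=V(\hat P)$. The case $\mu=0$ is trivial, so let $0<\lambda<1/\mu$ and $Q\in\mathcal U(\delta)$. Jensen's inequality and (A.6) give

$$
\begin{aligned}
\lambda(V(Q)-\mu)&\ge\log\mathbb E_Q[1+\lambda(G-\mu)]\\
&\ge\mathbb E_{\hat P}\log[1+\lambda(G-\mu)]-\frac\delta N
\ \ge\ -\frac{\lambda^2\sigma^2(\hat P)}{2(1-\lambda\mu)}-\frac\delta N .
\end{aligned}
$$

The last step uses $\log(1+x)\ge x-x^2/(2(1-a))$ for $x\ge-a$ and $0\le a<1$. With $\eta=\lambda/(1-\lambda\mu)$, we obtain

$$\mu-V(Q)\le\frac{\eta\,\sigma^2(\hat P)}2+\frac{\delta}{N\eta}+\frac{\mu\delta}N .$$

Minimizing over $\eta>0$ proves the upper bound. The lower bound holds because $\hat P\in\mathcal U(\delta)$.

**Part (c).** Without self-transitions, a visited row of $\hat P$ is unbiased given $\mathcal F_s$. The fitted probability of a fixed path is a product of entries from increasing rows. If the factors before row $s$ are positive, then $s$ has been visited. Successive conditioning shows that this fitted probability is unbiased.

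Hence $\mathbb E\,V(\hat P)=V(P)$ and $\mathbb E\,\mathbb E_{\hat P}G^2=\mathbb E_PG^2$, so $\mathbb E\,\sigma^2(\hat P)\le\sigma^2(P)$. Take expectations in (b) and apply Jensen's inequality. ∎

### A.3 Proof of Proposition 1

Fix $\mathbf Q$, and let $J_k$ be the value of $\hat\pi$ from the start of life $k$, so that $J_{K+1}=J_K$. Once $r(X_t,k)\le(1-\beta)R_k$, this inequality persists. Stopping at that time with terminal reward $R_k$ therefore earns $F_k(R_k,Q_k)$. It follows that

$$J_k=F_k(R_k,Q_k)+d_k(J_{k+1}-W_{k+1}).$$

Here $d_k\in[0,\beta]$ is the expected discount factor to the next life if $\hat\pi$ remanufactures, and zero if it scraps. Solving first for $k=K$ and then backwards shows that

$$F_k(R_k,Q_k)\ge W_k\ \text{ for all }k\le K\quad\Longrightarrow\quad J(\hat\pi,\mathbf Q)\ge W_0.\tag{A.7}$$

By (3), the premise holds throughout the ambiguity set.

Conversely, let $Q_k^*$ attain the minimum in (3). Under $\mathbf Q^*$, consider the bounded function

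$$(s,k)\mapsto\mathbb E\Big[\sum_t\beta^t\max\{r(X_t,k),(1-\beta)R_k\}\ \Big|\ X_0=s\Big].$$

Its mean under the initial law is $W_k$, so the better of the two stopping actions is worth $R_k$. If $r(s,k)\le(1-\beta)R_k$, the function equals $R_k$, and operating yields at most $R_k$. Otherwise it equals the value of operating and is at least $R_k$. It thus solves the Bellman equation, and no policy earns more than $W_0$ under $\mathbf Q^*$. ∎

### A.4 Proof of Theorem 3

For $k<K$, the number $R_k$ depends only on the samples of later lives. Condition on those samples and apply Theorem 2(a) to (2). This gives $F_k(R_k,P_k)\ge W_k$, except with probability $\alpha/(K+1)$.

For $k=K$, define

$$\Gamma(x)=F_K(R(x),P_K),\qquad \underline\Gamma(x)=\min_{Q\in\mathcal U_K(\delta_K)}F_K(R(x),Q).$$

Both maps are $\beta$-contractions, so $\Gamma(x)-x$ and $\underline\Gamma(x)-x$ are strictly decreasing. The fixed point $x_0$ of $\Gamma$ is not random. By Theorem 2(a), $\underline\Gamma(x_0)\le\Gamma(x_0)=x_0$, except with probability $\alpha/(K+1)$. On this event $W_K\le x_0$, and hence $F_K(R_K,P_K)=\Gamma(W_K)\ge W_K$.

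A union bound and (A.7) prove the first claim.

For the rewards (2), we have $0\le G\le B$. By (A.6) and Pinsker's inequality, minimizing over $\mathcal U_k(\delta_k)$ lowers $F_k(R,\hat P_k)$ by at most $\Delta=B\max_k\sqrt{\delta_k/(2N_k)}$. The nominal values $\hat W_k$ solve (3) with $Q=\hat P_k$, by the Bellman argument of Appendix A.3. Monotonicity and contraction then give

$$0\le\hat W_k-W_k\le\Delta+\beta(\hat W_{k+1}-W_{k+1}).$$

Solving for $k=K$ and then backwards proves the second claim. ∎

### A.5 Proof of Proposition 2

Given $Q\in\mathcal U(\delta)$, keep its entries on the listed transitions and set $x_s=v_Q(s)$. The omitted rows contribute nonnegative amounts to $\ell$. This point is therefore feasible, and its objective is at most $V(Q)$.

Conversely, take a feasible point. Add the slack of each row to $q(S|s)$, and use $\hat P$ in all other rows. The resulting $Q$ belongs to $\mathcal U(\delta)$ and reaches only visited states. Since $\rho$ is non-increasing, $v_Q(s)=0$ whenever $\rho(s)=0$. Iterating the first constraint gives $v_Q\le x$ on $\mathcal C$. So $V(Q)$ is at most the objective. ∎

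### A.6 Proof of Proposition 3

**Part (a).** Let $S=1$, $\rho(0)=1$, $w(0)=\beta$, $p(0|0)=0$ and $p(0|-1)=v<e^{-\delta/N}$. Then $V(P)=v$. With probability $v^N$, all records start in state $0$. On this event, every $Q\in\mathcal U(\delta)$ has

$$V(Q)\ge q(0|-1)\ge e^{-\delta/N}>v.$$

Let $v\uparrow e^{-\delta/N}$.

**Part (b).** The probability of the observed count array $n$ under $\hat P$ is a product over at most $S+1$ visited rows. Each row contributes two factors.

The first is the multinomial probability of its $m$ exits. These counts are a mode among at most $(m+1)^S$ possibilities, so this factor is at least $(M+1)^{-S}$.

The second is the negative binomial probability of its $T$ self-transitions. It equals $m/(T+m)$ times a binomial probability at its mode, so it is at least $(M+1)^{-2}$.

For $Q\in\mathcal U(\delta)$, it follows that

$$\Pr{}_Q(n)=e^{-\ell(Q)}\Pr{}_{\hat P}(n)\ge e^{-\delta}(M+1)^{-(S+1)(S+2)}>\alpha .$$

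The validity of $Y$ forces $Y(n)\le V(Q)$. Minimizing over $Q$ proves the claim.

**Part (c).** Let $H=N^3$, $S=H+1$ and $\mathcal L=\{0,\dots,H-1\}$. Set $\rho=0$ on $\mathcal L$ and $\rho(H)=1$. Under $P$, a unit starts uniformly in $\mathcal L$. In each period it stays with probability $1/2$ and otherwise moves to $H$, from which it fails. Then

$$V(P)=\sum_{t\ge0}4^{-(t+1)}=1/3.$$

With probability tending to one, the $N$ records start in distinct states. If record $i$ has $t_i$ self-transitions, then on this event

$$V(\hat P)=\frac1N\sum_{i=1}^N\frac1{t_i+2}.$$

By the law of large numbers, this converges in probability to

$$\sum_{t\ge0}\frac{2^{-(t+1)}}{t+2}=2\log2-1>0.386.$$

Here $0\le G\le1$ under every $Q$. Identity (A.6) does not use Assumption 3, so Pinsker's inequality gives $V_{N/200}\ge V(\hat P)-0.05$. Since $0.386-0.05>1/3$, the claim follows. ∎
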